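\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\proto}{TBIT\xspace}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\title{Query-Optimal Change Detection in LLM APIs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chauvin et al.\ (2026) proved a phase transition for black-box change detection in LLMs: as the temperature vanishes, the signal-to-noise ratio of a prompt diverges if its top logits are exactly tied, and vanishes otherwise. We strengthen this dichotomy into a finite-sample detection boundary that covers near ties and charges for the search for a good prompt. Let $N$ and $n$ be the numbers of queries before and after a possible change of size $\eps$ in the logits, and let $F$ be the distribution function of an \emph{effective gap} between the top logits of a random prompt. Up to universal constants, and given $N\gtrsim\log\log d$ for a vocabulary of size $d$, detection is possible exactly when $NF(\eps\sqrt{\min(N,n)})\gtrsim1$. This holds for every reference model, and the requirement on $N$ is necessary. If $F$ has a positive density at zero, the optimal total budget is $\Theta(\eps^{-2/3})$, whereas zero-temperature tests need $\Omega(\eps^{-1})$ queries and tests at a constant positive temperature need $\Omega(\eps^{-2})$. For $1\ll n\ll N$, we also find the exact limit of the minimax error throughout the critical window.
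\end{abstract}

\section{Introduction}

The model behind an LLM API can be quantized, fine-tuned or replaced without its users being told. A user who sees only output tokens can notice this only by paying for queries, so the basic question is how many are needed.

Chauvin et al.~\cite{b3it} identified the mechanism that makes cheap detection possible. Their main theorem (Theorem~3.3 there) concerns one prompt whose maximal logit is attained by $k$ tokens. As the temperature tends to zero, the local signal-to-noise ratio (SNR) tends to $0$ if $k=1$, and to infinity in nondegenerate directions if $k\ge2$. Their method, B3IT, screens random prompts for such \emph{Border Inputs} and then tracks them.

That theorem leaves the cost of detection open. It describes an iterated limit, first in the sample size and then in the temperature. The underlying test knows both models, and the prompt is given for free. Moreover, as its authors note, exact ties have probability zero for real-valued logits, and every near tie falls on the undetectable side of the dichotomy.

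We determine the cost without these restrictions. Each prompt has an \emph{effective gap} $g\ge0$, which vanishes exactly on Border Inputs. At a temperature proportional to $g$, a change of size $\eps$ becomes visible after about $1+g^2/\eps^2$ queries, and no temperature schedule improves on $g^2/\eps^2$. The phase transition occurs when the initialization budget is just large enough to find a prompt that is affordable in this sense.

\paragraph{Contributions.}
\textbf{(1)} We prove a finite-sample phase transition for every reference model and every confidence level, with constants that do not depend on the vocabulary (\cref{thm:main}). It extends to Gaussian parameter noise (\cref{thm:random}).
\textbf{(2)} We compute the exact minimax error in the critical window, over all adaptive choices of candidates and temperatures (\cref{thm:sharp}).
\textbf{(3)} We give a black-box detector, \proto, that attains the boundary without knowing the logits, their distribution or the direction of the change.
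\textbf{(4)} We show that its $\log\log d$ initialization cost is unavoidable (\cref{thm:vocab}).

\textbf{Roadmap.} \Cref{s:model} fixes the model and \cref{s:theory} states the phase transition. \Cref{s:method} presents \proto and \cref{s:related} discusses earlier work. Proofs are in \cref{a:proofs}.

\section{System model}
\label{s:model}

A model with parameters $\theta$ maps a prompt $x$ to logits $z=z(\theta,x)\in\mathbb R^d$, where $d\ge2$. A query at temperature $\tau>0$ returns one token drawn from $p^\tau(z)$, where $p_i^\tau(z)\propto e^{z_i/\tau}$. At $\tau=0$ the token is uniform on the maximizers of $z$. Each query uses fresh randomness.

\paragraph{Random prompts.} As in B3IT, candidate prompts $x_1,x_2,\dots$ are i.i.d. A \emph{detector} refers to them only by index and opens them in order. It may revisit any of them, and may choose each index and temperature as a randomized function of all previous answers. Given two parameter vectors $\theta_0,\theta_1$, the \emph{instance} is the law of
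\[
(Z,Z'):=\bigl(z(\theta_0,x_1),\,z(\theta_1,x_1)\bigr).
\]
Any law is allowed. A point mass gives the single-prompt setting of \cite[Theorem~3.3]{b3it}.

\paragraph{Change detection.} The detector makes at most $N$ queries in an \emph{initialization stage} and then at most $n$ in a \emph{detection stage}. It outputs $\phi=1$ (reject, a change occurred) or $\phi=0$ (accept). Let $\PP_{ij}$ be the law of the interaction when $\theta_i$ is served in the first stage and $\theta_j$ in the second. A false alarm is an error whichever model is served, so we set
\[
\err(\phi):=\max\bigl\{\PP_{00}(\phi=1),\ \PP_{11}(\phi=1),\ \PP_{01}(\phi=0)\bigr\},
\qquad m:=\min(N,n).
\]

\paragraph{Types of changes.} We measure changes on the logits and assume no differentiability in $\theta$. Adding a constant to all logits has no effect, so the relevant seminorm is $\osc(v):=\max_iv_i-\min_iv_i$.

\section{Theoretical analysis and guidelines}
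\label{s:theory}

\subsection{Rationale}

Write $\sig(y)=1/(1+e^{-y})$. For two tokens whose logits differ by $g>0$, a query at temperature $g/y$ carries Fisher information $y^2\sig'(y)/g^2$ about $g$. The numerator is largest at the positive root $\ell_*$ of $y\tanh(y/2)=2$. We set
\[
\ell_*\approx2.3994,\qquad p_*:=\sig(\ell_*)\approx0.9168,\qquad
\kappa:=\ell_*\sqrt{p_*(1-p_*)}\approx0.6627 .
\]
The best temperature is thus the one at which the top token has probability $p_*$. This description makes sense for any vocabulary, and it can be checked from samples.

\subsection{The Effective Gap}

Let $a$ be a maximizer of $z$, let $\Delta_i:=z_a-z_i$, and let $\Delta:=\min_{i\ne a}\Delta_i$. The \emph{margin} of $z$ at temperature $\tau$ is
\[
M_\tau(z):=-\tau\log\sum_{i\ne a}e^{-\Delta_i/\tau},\qquad M_0(z):=\Delta ,
\]
so that $p_a^\tau=\sig(M_\tau/\tau)$ for $\tau>0$. Its derivative in $\tau$ is minus the entropy of the output conditioned on differing from $a$. Hence it is nonincreasing in $\tau$, and
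\begin{equation}
\label{eq:margin}
\Delta-\tau\log(d-1)\le M_\tau(z)\le\Delta .
\end{equation}
There is therefore a unique $\tau_*=\tau_*(z)\ge0$ with $M_{\tau_*}(z)=\ell_*\tau_*$. We define the \emph{effective gap} and its distribution function by
\[
g(z):=\ell_*\tau_*(z),\qquad F(u):=\PP\bigl(g(Z)\le u\bigr).
\]
For two tokens, $g=\Delta$. In general, $1/g$ is the best SNR that the prompt offers, up to a factor less than two. Here $\mathrm{SNR}^2_\tau(v):=\tau^{-2}\operatorname{Var}_{i\sim p^\tau}(v_i)$, which is the quantity in \cite[Lemma~3.2]{b3it} when $v$ is the derivative of the logits in the direction of the change.

\begin{lemma}[Effective gap]
\label{lem:gap}
Let $z\in\mathbb R^d$ and $g=g(z)$.
\begin{enumerate}
\item[(a)] $\ell_*\Delta/(\ell_*+\log(d-1))\le g\le\Delta$.
\item[(b)] Let $\tau>0$. If $\tau\le\tau_*$, then $1-p_a^\tau\le\sum_{i\neq a}e^{-\Delta_i/\tau}\le e^{-g/\tau}$. If $\tau\ge\tau_*$, then $p_a^\tau\le\sig(g/\tau)$.
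\item[(c)] If $0<\ell\le\ell_*$ and $M_\tau(z)\ge\ell\tau$, then $\tau\le g/\ell$.
\item[(d)] If $g>0$ and $\osc(z'-z)\le\eps\le g/2$, then $\KL(p^\tau(z)\,\|\,p^\tau(z'))\le2\eps^2/g^2$ for every $\tau\ge0$.
\item[(e)] If $g>0$, then $\kappa/g\le\sup\{\mathrm{SNR}_\tau(v):\tau>0,\ \osc(v)\le1\}\le\ell_*/(2g)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See \cref{p:gap}.
\end{proof}

A change confined to tokens far below the top has little effect at low temperature. For upper bounds we therefore measure how far the change moves the margin:
\[
D(z,z'):=\min_{\tau\in W(z)}|M_\tau(z')-M_\tau(z)|,
\qquad W(z):=\{\tau\ge0:\ 2\tau\le M_\tau(z)\le3\tau\}.
\]
The window $W(z)$ contains $\tau_*(z)$, and equals $\{0\}$ on a Border Input. For two tokens, and also on Border Inputs, $D$ is just the absolute change in the top-two gap $\Delta$.

\subsection{The Finite-Sample Phase Transition}

\begin{theorem}[Finite-Sample Phase Transition]
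\label{thm:main}
There are universal constants $c,C>0$ with the following property. Let $\eps>0$, $\delta\in(0,1/10]$, $L:=\log(1/\delta)$ and $t:=\eps\sqrt{m/L}$.
\begin{enumerate}
\item[(i)] Suppose $m\ge L$. If an instance satisfies
\[
NF(4t)\le L/16\qquad\text{and}\qquad\osc(Z'-Z)\le\eps\ \text{ a.s.},
\]
then $\err(\phi)>\delta$ for every detector, even one that knows the instance.
\item[(ii)] Suppose $m\ge CL$ and $N\ge CL\log\log(8d)$. There is a detector, depending only on $(d,\eps,\delta,N,n)$, whose false-alarm probability is at most $\delta$ for every model, and which has $\err(\phi)\le\delta$ whenever
\[
NF(ct)\ge CL\qquad\text{and}\qquad
\PP\bigl(g(Z)\le3ct,\ D(Z,Z')<\eps\bigr)\le F(ct)/100 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See \cref{p:lower} for (i) and \cref{p:upper} for (ii).
\end{proof}

The last condition asks that the change move the margin by $\eps$ on all but a small share of the nearly tied prompts. For any reference model, raising the top logit by $\eps$ gives $D=\osc(Z'-Z)=\eps$, which meets the conditions on the change in both parts. The boundary is thus tight for each reference model separately.

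If $F(u)\asymp u^\alpha$ near zero, the smallest detectable change is
\[
\eps\asymp(L/N)^{1/\alpha}\,(L/m)^{1/2}.
\]
Take $\alpha=1$, $N=n$ and fixed $\delta,d$. Then $\Theta(\eps^{-2/3})$ queries are necessary and sufficient. A detector confined to $\tau=0$ needs $\Omega(\eps^{-1})$ queries, because both models give the same answers unless it opens a prompt with $g\le\Delta\le\eps$. A detector whose temperatures are bounded below by a positive constant needs $\Omega(\eps^{-2})$, by \eqref{eq:hoeffding}.

\begin{remark}[Relation to Theorem~3.3 of \cite{b3it}]
Take a single prompt and $\theta_1=\theta_0+\sigma h$, so that $z'=z+\sigma v+o(\sigma)$ as $\sigma\downarrow0$.

If $k=1$, \cref{lem:gap}(b) gives $\mathrm{SNR}^2_\tau(v)\le\osc(v)^2\tau^{-2}e^{-g/\tau}$ for $\tau\le\tau_*$. This is the first half of that theorem, and part (i) extends the obstruction to all temperature schedules.

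If $k\ge2$, then $F\equiv1$ on $[0,\infty)$, and part (ii) gives a budget that does not grow as $D>0$ shrinks. If exactly tokens $1$ and $2$ are tied, then $D=\sigma|v_1-v_2|+o(\sigma)$, and $v_1\ne v_2$ is precisely the nondegeneracy condition of \cite{b3it}. For $k\ge3$, the condition $D>0$ asks that the new top token be unique, which is more than \cite{b3it} asks. Their condition cannot give a budget that grows this slowly with $k$. Indeed, lowering one of $k$ equal logits makes the SNR diverge, but it moves $p^\tau$ by at most $1/k$ in total variation, so $\Omega(k)$ queries are needed.
\end{remark}

The same boundary governs random changes. In the next theorem $\theta_1$ is random and independent of the prompts, and the three probabilities in $\err$ are averaged over it.

\begin{theorem}[Random Changes]
\label{thm:random}
There are universal constants $c,C>0$ with the following property.
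\begin{enumerate}
\item[(i)] Suppose that for every prompt $x$, the vector $v=z(\theta_1,x)-z(\theta_0,x)$ satisfies $\EE e^{(v_i-v_j)^2/\eps^2}\le2$ for all $i,j$. If $NF(C\eps\sqrt m)\le1/40$, then $\err(\phi)\ge0.45$ for every detector.
\item[(ii)] Suppose that for every prompt $x$ we can write $z(\theta_1,x)=Y+\sigma\xi$, with $\xi\sim\mathcal N(0,I_d)$ independent of $Y$. If $m\ge C$, $N\ge C\log\log(8d)$ and $NF(c\sigma\sqrt m)\ge C$, then a detector depending only on $(d,\sigma,N,n)$ has $\err(\phi)\le0.1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See \cref{p:random}.
\end{proof}

For example, let $\theta_1=\theta_0+\sigma h$ with $h$ standard Gaussian. If the last layer has a bias, as in \cite{b3it}, the hypothesis of (ii) holds exactly, whatever the earlier layers are. If the logits are affine in the perturbed parameters, with gradients of norm at most $B$, the hypothesis of (i) holds with $\eps=4B\sigma$.

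\paragraph{Takeaway.} Exact ties are not needed. Detection succeeds when $N$ random prompts are likely to include one whose effective gap is at most about $\eps\sqrt m$.

\subsection{The Critical Window}

Initialization is paid for once and detection is repeated, so the natural regime is $n\ll N$. There we can compute the transition exactly. For $\nu>0$ and $\xi\sim\mathcal N(0,1)$, let
\[
r(\nu):=\EE\min\bigl\{1,\ e^{-\nu^2/2}\cosh(\nu\xi)\bigr\}.
\]
This is the least sum of errors in testing $\mathcal N(0,1)$ against the equal mixture of $\mathcal N(\pm\nu,1)$. It decreases continuously from $1$ to $0$. It is attained by rejecting when the observation exceeds $\chi(\nu):=\nu^{-1}\operatorname{arccosh}(e^{\nu^2/2})$ in absolute value.

\begin{theorem}[Exact Error in the Critical Window]
\label{thm:sharp}
Fix $\lambda,\alpha,s>0$ and a distribution function $F$ on $[0,\infty)$ with $F(u)\sim\lambda u^\alpha$ as $u\downarrow0$. Let $N,n\to\infty$ with $n=o(N)$ and $\log\log(8d)=o(N)$, and put
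\[
u_N:=\Bigl(\frac4{\lambda N}\Bigr)^{1/\alpha},\qquad\eps:=\frac{s\,u_N}{\sqrt n}.
\]
Let $\mathcal I_N$ be the set of instances on at most $d$ tokens in which $g(Z)$ has distribution function $F$, and $D(Z,Z')\ge\eps$ whenever $g(Z)>\eps$. Then
\[
\inf_\phi\ \sup_{\mathcal I_N}\ \bigl[\PP_{00}(\phi=1)+\PP_{01}(\phi=0)\bigr]
\ \longrightarrow\ \int_0^\infty r\bigl(\kappa s\,y^{-1/\alpha}\bigr)\,e^{-y}\,dy .
\]
\end{theorem}
\begin{proof}
See \cref{p:sharp-upper} for the upper bound and \cref{p:sharp-lower} for the lower bound.
\end{proof}

\paragraph{Takeaway.} For $\alpha=1$, the two-stage problem reduces to one Gaussian observation with the random SNR $\kappa\lambda\eps N\sqrt n/(4\mathcal E)$, where $\mathcal E$ is a standard exponential variable. The factor $\kappa$ comes from the best temperature. The factor $1/4$ comes from the search: querying each candidate twice covers $N/2$ prompts and exposes half of the near ties. In the worst case, no adaptive strategy improves either factor.

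\section{\proto: Tuned Border Input Tracking}
\label{s:method}

We describe one run of \proto. The detector of \cref{thm:main} takes a majority over independent runs. A run has parameters $0<\eps\le u$ and budgets $N_0,n_0$. We set
\[
\eta:=\frac{\eps}{2u}\le\frac12,\qquad\tau_0:=\frac{\eps}{5d^2}.
\]

\subsection{The \proto Initialization Stage}

\paragraph{Search.} To \emph{toss} a prompt, query it twice at temperature $u$ and record heads if the answers differ. We use Median Elimination~\cite{median}. Given $K$ coins, it makes $O(K)$ tosses and, with probability at least $19/20$, returns a coin whose bias is within $1/20$ of the largest.

In round $j=1,2,\dots$, apply Median Elimination to $2^j$ fresh prompts. Then toss the winner $O(j)$ more times, enough to estimate its bias to within less than $1/20$ with failure probability at most $2^{-j}/100$. If the estimate exceeds $3/20$, \emph{keep} this prompt and end the search. The search is abandoned if it would exceed $N_0/2$ queries.

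\paragraph{Calibration.} The next step tunes the temperature to the kept prompt.

\begin{lemma}[Calibration]
\label{lem:calib}
Let $\omega\in(0,1/3]$, $\gamma\in(0,1/2)$ and $0<\tau_1<\tau_2$. There is a procedure that makes at most $C(\omega,\gamma)\log\log(8d\tau_2/\tau_1)$ queries to a prompt with unknown logits $z$, and outputs either nothing or a token together with a temperature $\hat\tau\in[\tau_1,\tau_2]$. With probability at least $1-\gamma$, both of the following hold.
\begin{itemize}
\item If there is an output, its token is the top token $a$, and $|M_{\hat\tau}(z)/\hat\tau-\ell_*|\le\omega$. In particular, $\hat\tau\in W(z)$.
\item If $\tau_*(z)\in[\tau_1,\tau_2]$, there is an output.
\end{itemize}
\end{lemma}
\begin{proof}
See \cref{p:calib}.
\end{proof}

\proto runs this procedure on $[\tau_0,2u]$ with $\omega=1/3$ and $\gamma=1/100$. If there is an output, we call the prompt \emph{calibrated}. In that case \proto records the frequency $\hat p$ of the output token in $\lceil C_1\eta^{-2}\rceil$ new queries at $\hat\tau$, where $C_1$ is a large universal constant.

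\subsection{The \proto Detection Stage}

There are three cases.
\begin{itemize}
\item If no prompt was kept, accept.
\item If the kept prompt is calibrated, measure the same frequency again, with the same number of queries. Reject if it differs from $\hat p$ by more than $\eta/80$.
\item Otherwise, query the kept prompt $60$ times at $\tau_0$, and reject if all answers agree.
\end{itemize}
The last case handles prompts that are tied or almost tied. It uses the collapse to a single token on which B3IT is based.

\subsection{Analysis: Type-I and Type-II Errors}

Let $(z,z')$ be the logits of the kept prompt. Let $\mathcal G$ be the event that a prompt is kept, that $g(z)\le3u$, and that the conclusions of \cref{lem:calib} hold. On $\mathcal G$, call the change \emph{visible} if
\[
\begin{cases}
|M_{\hat\tau}(z')-M_{\hat\tau}(z)|\ge\eta\hat\tau&\text{for a calibrated prompt},\\
|M_{\tau_*(z)}(z')-M_{\tau_*(z)}(z)|\ge\eps/d&\text{otherwise}.
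\end{cases}
\]
\Cref{lem:gap}(c) gives $\hat\tau\le3u/2$, and so $\eta\hat\tau\le3\eps/4$. On $\mathcal G$, the change is therefore visible whenever $D(z,z')\ge\eps$.

\begin{theorem}[Errors of one run]
\label{thm:run}
There is a universal constant $C_0$ such that the run respects its budgets if $n_0\ge C_0\eta^{-2}$ and $N_0\ge C_0(\eta^{-2}+\log\log(8d))$. Its false-alarm probability is then at most $0.03$ for every model. If also $N_0F(u)\ge C_0$, it opens at most $14/F(u)$ prompts in expectation, and
\[
\PP_{01}(\phi=0)\le0.04+\PP_{01}(\mathcal G\text{ holds and the change is not visible}).
\]
\end{theorem}
\begin{proof}
See \cref{p:run}.
\end{proof}

\subsection{The Dependence on the Vocabulary is Optimal}

The vocabulary size affects the budget only through calibration. At constant confidence, every detector must pay a cost of the same order, even if all prompts are nearly tied.

\begin{theorem}[Lower bound in $d$]
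\label{thm:vocab}
Let $d\ge3$ and $\eps>0$. For every $N,n$ and every detector, there is an instance with $g(Z)\le\ell_*\eps$ and $D(Z,Z')=\osc(Z'-Z)=\eps$ surely, on which
\[
\err(\phi)\ge\frac12\Bigl(1-\frac{2^N}{\lfloor\log d\rfloor}\Bigr).
\]
\end{theorem}
\begin{proof}
See \cref{p:vocab}.
\end{proof}

\paragraph{Takeaway.} \proto screens prompts at a temperature of order $\eps\sqrt m$, tunes the temperature until the top token appears about $92\%$ of the time, and tracks that frequency.

\section{Related Work}
\label{s:related}

\paragraph{Change detection behind APIs.}
The closest work is \cite{b3it}. The two-stage model, Border Inputs, screening by disagreement and the use of the last-layer bias to rule out degenerate directions all come from it. Its Appendix~C finds a cost of about $4/f$ queries per Border Input when a small fraction $f$ of the prompts are tied, among rules that sample each prompt up to a fixed number of times. \Cref{thm:sharp} shows that this constant is optimal for near ties and arbitrary adaptive strategies. Other detectors use long outputs~\cite{met}, log-probabilities~\cite{lt}, or local copies of the models with which to build boundary prompts~\cite{precision}. IRIS~\cite{iris} separates a retuned temperature from a substituted model, and API-TAIL~\cite{apitail} tests against a family of legitimate serving configurations.

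\paragraph{Testing softmax models.}
Gu, Song and Yin~\cite{gu} obtain query bounds of order $\eps^{-2}$ for distinguishing two known softmax models. Zhang et al.~\cite{onechar} prove an $O(\eps^{-2}\log(1/\delta))$ bound for an attention model with bounded scores, given a distinguishing prompt. Both work at a fixed temperature. We know of no earlier detection boundary that accounts for both the search for prompts and the choice of temperature.

\paragraph{Optimal temperatures.}
The constant $\ell_*$ is classical in optimal design for logistic regression~\cite{ford} and in two-level thermometry, where the best temperature is also proportional to the gap~\cite{paris}. Abiuso et al.~\cite{abiuso} bound the Fisher information of Gibbs states under perturbations of the Hamiltonian.

\paragraph{Bandits and noisy search.}
Finding a good prompt is a pure-exploration problem with infinitely many arms~\cite{carpentier,aziz}, where doubling schemes like our search are standard. We use Median Elimination~\cite{median} and noisy binary search~\cite{kk,gp} as subroutines. The anti-concentration step in \cref{p:random} follows an idea of Nazarov~\cite{nazarov}: compare Gaussian densities with the masses of disjoint regions.

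\section{Conclusion}

The dichotomy between tied and untied prompts is the extreme case of a finite-sample transition governed by $NF(\eps\sqrt m)$. We located this transition for every reference model, and computed its minimax profile when $1\ll n\ll N$.

The results are theoretical and have three limits. They assume exact softmax sampling at arbitrarily low temperatures, whereas deployed APIs add numerical noise. The lower bounds concern random candidate prompts, and do not cover detectors that exploit the text of a prompt to construct ties. Finally, we have not determined the exact profile for $n\asymp N$, nor whether $\log\log d$ must multiply $\log(1/\delta)$ when $\delta$ is small.

\appendix

\section{Notations}

Logarithms are natural, and $y^+=\max(y,0)$. We write $\KL$ for relative entropy and $\TV$ for total variation distance. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constant factors. A \emph{transcript} lists the detector's random seed, its queries and their answers. We use the chain rule for $\KL$, the inequalities of Pinsker and Hoeffding, and the Bretagnolle--Huber inequality \cite[Theorem~14.2]{ls}: for every event $A$,
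\[
P(A)+Q(A^c)\ge\tfrac12e^{-\KL(P\|Q)}.
\]

\section{Proofs}
\label{a:proofs}

\subsection{Proof of \cref{lem:gap}}
\label{p:gap}

Part (a) is \eqref{eq:margin} at $\tau=\tau_*$. By monotonicity, $M_\tau\ge g$ for $\tau\le\tau_*$ and $M_\tau\le g$ for $\tau\ge\tau_*$, which gives (b). For (c), either $\tau\le\tau_*=g/\ell_*\le g/\ell$, or $\ell\tau\le M_\tau\le g$.

For (d), put $w_i:=(z'_i-z_i)-(z'_a-z_a)$ and $p:=p^\tau(z)$, with $\tau>0$. From $\log y\le y-1$ and $e^y-1-y\le y^2e^{y^+}/2$ we get
\begin{equation}
\label{eq:kl}
\KL(p^\tau(z)\,\|\,p^\tau(z'))=\log\sum_ip_ie^{w_i/\tau}-\sum_ip_i\frac{w_i}\tau
\le\frac1{2\tau^2}\sum_{i\ne a}p_iw_i^2e^{w_i^+/\tau}.
\end{equation}
Hoeffding's lemma, applied to the middle expression, also gives
\begin{equation}
\label{eq:hoeffding}
\KL(p^\tau(z)\,\|\,p^\tau(z'))\le\frac{\osc(z'-z)^2}{8\tau^2}.
\end{equation}
Let $y=g/\tau$. If $\tau\le\tau_*$, then (b) and $|w_i|\le\eps\le g/2$ bound \eqref{eq:kl} by $\frac12(\eps/g)^2y^2e^{-y/2}\le2\eps^2/g^2$. If $\tau\ge\tau_*$, then \eqref{eq:hoeffding} is at most $\ell_*^2\eps^2/(8g^2)\le\eps^2/g^2$. At $\tau=0$ the divergence is zero, since $\eps<\Delta$.

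For (e), the lower bound is attained at $\tau=\tau_*$ by the indicator vector of $a$. Let $\osc(v)\le1$. If $\tau\ge\tau_*$, the variance is at most $1/4$, so $\mathrm{SNR}_\tau(v)\le\ell_*/(2g)$. If $\tau\le\tau_*$, the variance is at most $\sum_ip_i(v_i-v_a)^2\le e^{-y}$, so $\mathrm{SNR}_\tau^2(v)\le y^2e^{-y}/g^2\le1/g^2$. \qed

\subsection{Proof of \cref{thm:main}(i)}
\label{p:lower}

\paragraph{Reduction to the shorter stage.}
Call detection the \emph{shorter stage} if $n\le N$, and initialization otherwise. Condition on the logits of all prompts under both models. Let $P$ be the law of the transcript up to the end of the shorter stage when $\theta_0$ is always served. Let $Q$ be its law when $\theta_1$ is served during the shorter stage instead.

If $n\le N$, then $P$ and $Q$ are the conditional versions of $\PP_{00}$ and $\PP_{01}$. If $n>N$, the conditional versions of $\PP_{01}$ and $\PP_{11}$ arise from $P$ and $Q$ through the same Markov kernel. In both cases the detector yields a test between $P$ and $Q$, and $2\err(\phi)$ is at least the expected sum of the two errors of this test. The laws $P$ and $Q$ involve only the first $2N$ prompts, and they differ in the answer distributions of at most $m$ queries.

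\paragraph{Conclusion of the proof.}
Since $N\ge L$, we have $F(4t)\le1/16$. The first $2N$ prompts thus all have $g>4t$ with probability
\[
(1-F(4t))^{2N}\ge e^{-4NF(4t)}\ge e^{-L/4}.
\]
On this event \cref{lem:gap}(d) applies, because $t\ge\eps$. The chain rule gives $\KL(P\|Q)\le2m\eps^2/(16t^2)=L/8$. By the Bretagnolle--Huber inequality,
\[
\err(\phi)\ge\tfrac14e^{-L/4}e^{-L/8}=\tfrac14\delta^{3/8}.
\]
This exceeds $\delta$, since $10^{-5/8}<1/4$. \qed

\subsection{Proof of \cref{lem:calib}}
\label{p:calib}

We use the following case of \cite[Theorem~1.1]{gp}. Suppose coins have unknown biases $q_1\le\dots\le q_K$ with $q_1\le p_*\le q_K$, and let $0<\zeta<(1-p_*)/2$. Then $O_{\zeta,\gamma}(\log K)$ tosses suffice to find, with probability at least $1-\gamma/3$, an index $i$ such that $[q_i,q_{i+1}]$ meets $(p_*-\zeta,p_*+\zeta)$.

Choose $\zeta=\zeta(\omega)<1/50$ such that $|p-p_*|\le4\zeta$ implies $|\sig^{-1}(p)-\ell_*|\le\omega$. We have
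\[
-\frac{\partial p_a^\tau}{\partial\log\tau}=p_a^\tau\sum_ip_i^\tau\frac{\Delta_i}\tau\in[0,\log d],
\]
because the sum equals the entropy of $p^\tau$ plus $\log p_a^\tau$. Take a geometric grid from $\tau_2$ down to $\tau_1$, with logarithmic step at most $\zeta/\log d$ and with $K\le2+\zeta^{-1}\log d\,\log(\tau_2/\tau_1)$ points. Along this grid $p_a^\tau$ is nondecreasing, with increments at most $\zeta$. The procedure has three steps.
\begin{enumerate}
\item Let $\hat a$ be the most frequent token in $O(\log(1/\gamma))$ queries at $\tau_1$.
\item Run the noisy search on the grid, counting $\hat a$ as heads, and stop it at its query bound in any case. Let $\hat\tau$ be an endpoint of the returned interval, or any grid point if none is returned.
\item Estimate $p_{\hat a}^{\hat\tau}$ to within $\zeta$, with failure probability at most $\gamma/3$. Output $(\hat a,\hat\tau)$ if the estimate is within $3\zeta$ of $p_*$.
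\end{enumerate}
If the last estimate is accurate, any output satisfies $|p_{\hat a}^{\hat\tau}-p_*|\le4\zeta$. Then $p_{\hat a}^{\hat\tau}>1/2$, so $\hat a=a$ and the first claim holds.

If $\tau_*\in[\tau_1,\tau_2]$, then $p_a^{\tau_2}\le p_*\le p_a^{\tau_1}$. Step~1 finds $a$ except with probability $\gamma/3$. Step~2 then gives $|p_a^{\hat\tau}-p_*|\le2\zeta$ except with probability $\gamma/3$, and an accurate Step~3 produces an output. The total cost is $O_{\omega,\gamma}(\log K)$, as claimed. \qed

\subsection{Proof of \cref{thm:run}}
\label{p:run}

\paragraph{Budgets.}
The search uses at most $N_0/2$ queries. Since $2u/\tau_0=5d^2/\eta$, calibration uses $O(\log\log(8d)+\eta^{-2})$. Each remaining step uses $O(\eta^{-2})$.

\paragraph{The search.}
A toss has bias $1-\|p^u\|_2^2\in[1-p_a^u,\,2(1-p_a^u)]$. By \cref{lem:gap}(b), this bias is at least $1-\sig(1)>1/4$ if $g\le u$, and at most $2e^{-3}<1/10$ if $g>3u$. A prompt with $g>3u$ is therefore kept with probability at most $\sum_j2^{-j}/100=0.01$. Including calibration, the probability that a prompt is kept and $\mathcal G$ fails is at most $0.02$.

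Suppose $N_0F(u)\ge C_0$. Let $j_0$ be the least integer with $2^{j_0}F(u)\ge3$, so that $2^{j_0}\le6/F(u)$. A round $j\ge j_0$ keeps a prompt if some candidate has $g\le u$, Median Elimination succeeds and the estimate is accurate. This has probability at least
\[
1-e^{-3}-1/20-1/200>7/8.
\]
Rounds $1,\dots,j_0+2$ cost $O(1/F(u))$ queries, so they fit in the budget. Hence no prompt is kept with probability at most $8^{-3}<0.01$, and $\PP(\mathcal G^c)\le0.03$. The expected number of opened prompts is at most
\[
2^{j_0+1}+\sum_{i\ge1}2^{j_0+i}8^{-i}=\tfrac73\,2^{j_0}\le14/F(u).
\]
It remains to show that, on $\mathcal G$, the final test errs with conditional probability at most $0.01$, both when there is no change and when the change is visible.

\paragraph{Calibrated prompt.}
Let $p=p_a^{\hat\tau}(z)\in[\sig(2),\sig(3)]$ and $p'=p_a^{\hat\tau}(z')$, and suppose the change is visible. If $a$ maximizes $z'$, the log-odds of $p$ and $p'$ differ by at least $\eta$. As $\sig'\ge1/40$ on $[3/2,7/2]$, we get $|p-p'|\ge\eta/40$. If $a$ does not maximize $z'$, then $p'\le1/2$ and the same bound holds. For large $C_1$, both empirical frequencies are within less than $\eta/160$ of their means with probability at least $0.99$. The decision is then correct, both for a visible change and for no change.

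\paragraph{Uncalibrated prompt.}
On $\mathcal G$ we have $\tau_*=\tau_*(z)\le3u/\ell_*\le2u$. The absence of an output thus forces $\tau_*<\tau_0$, and so $p_a^{\tau_0}(z)\le p_*$. Without a change, $60$ answers agree with probability at most $p_*^{59}<0.01$.

By \eqref{eq:margin},
\[
M_{\tau_*}(z')-M_{\tau_*}(z)\ge-(\log d+\ell_*)\tau_*>-5d\tau_0=-\eps/d .
\]
A visible change must therefore increase the margin, which gives $M_0(z')\ge M_{\tau_*}(z')\ge5d\tau_0$. By \eqref{eq:margin} again, $M_{\tau_0}(z')\ge(5d-\log d)\tau_0\ge9\tau_0$. The $60$ answers then fail to agree with probability at most $60e^{-9}<0.01$. \qed

\subsection{Proof of \cref{thm:main}(ii)}
\label{p:upper}

Take the majority of $R=\lceil8L\rceil\le9L$ runs on separate prompts, with $u=ct$, $N_0=\lfloor N/R\rfloor$ and $n_0=\lfloor n/R\rfloor$. Here $\eta^{-2}=4c^2m/L$. Choosing $c$ small and then $C$ large ensures $\eps\le u$ and all the conditions of \cref{thm:run}.

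Call a prompt \emph{exceptional} if $g\le3u$ and $D<\eps$. If $\mathcal G$ holds and the change is not visible, the kept prompt is exceptional. The decision to open a prompt is independent of its logits. So a run opens, in expectation, at most
\[
\frac{14}{F(u)}\cdot\frac{F(u)}{100}=0.14
\]
exceptional prompts, and it misses the change with probability at most $0.18$. Its false-alarm probability is at most $0.03$ for every model. Both numbers are below $1/4$ and the runs are independent. By Hoeffding's inequality, the majority errs with probability at most $e^{-R/8}\le\delta$. \qed

\subsection{Proof of \cref{thm:random}}
\label{p:random}

\paragraph{Part (i).}
Let $u=C\eps\sqrt m$. With probability at least $19/20$, the first $2N$ prompts all have $g>u$. Fix such prompts and define $P,Q$ as in \cref{p:lower}. The law $P$ does not depend on $\theta_1$. Expectations below are over $\theta_1$.

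With $w_i$ as in \eqref{eq:kl}, call a prompt \emph{wild} if $w_i>\Delta_i/2$ for some $i\ne a$. For large $C$ we have $4\eps^2/g\le\tau_*$. Markov's inequality, $\Delta_i\ge g$, and \cref{lem:gap}(b) at temperature $4\eps^2/g$ give
\[
\PP(\text{wild})\le2\sum_{i\ne a}e^{-\Delta_ig/(4\eps^2)}\le2e^{-g^2/(4\eps^2)}\le8\eps^2/u^2 .
\]
Next we bound the divergence of one query, multiplied by the indicator that the prompt is not wild. There are three cases.
\begin{itemize}
\item At $\tau=0$ it vanishes.
\item For $0<\tau\le\tau_*/2$, use $p_ie^{w_i^+/\tau}\le e^{-\Delta_i/(2\tau)}$ and $\EE w_i^2\le\eps^2$ in \eqref{eq:kl}. By \cref{lem:gap}(b) at $2\tau$, the expectation is at most $\eps^2e^{-g/(2\tau)}/(2\tau^2)\le2\eps^2/g^2$.
\item For $\tau\ge\tau_*/2$, we have $\tau\ge\eps$, so $\EE w_i^2e^{|w_i|/\tau}=O(\eps^2)$. The expectation is $O(\eps^2/\tau^2)=O(\eps^2/g^2)$.
\end{itemize}

Let $\widetilde Q$ be defined like $Q$, except that $\theta_0$ answers on wild prompts. The chain rule gives $\EE\KL(P\|\widetilde Q)=O(m\eps^2/u^2)=O(C^{-2})$. Let $H$ be the event that the shorter stage queries a wild prompt, so that $\EE P(H)\le8C^{-2}$. The laws $Q$ and $\widetilde Q$ agree outside $H$, and hence
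\[
\TV(P,Q)\le\TV(P,\widetilde Q)+\widetilde Q(H)\le2\TV(P,\widetilde Q)+P(H).
\]
By Pinsker's inequality, $\EE\TV(P,Q)\le1/20$ for large $C$. Thus $2\err(\phi)\ge(19/20)^2>0.9$.

\paragraph{Part (ii).}
Use one run, with $\eps=\sigma/100$ and $u=c\sigma\sqrt m$. For $c$ small and then $C$ large, \cref{thm:run} applies and $\eta\le1/100$. Initialization is independent of $\theta_1$, so we may fix an outcome of it in $\mathcal G$.

For a fixed $\tau$, write $M_\tau(z')=\max_iX_i$, where
\[
X_i:=z'_i-\tau\log\sum_{j\ne i}e^{z'_j/\tau},
\]
read as $z_i'-\max_{j\ne i}z_j'$ when $\tau=0$. The events $\{X_i>0\}$ are disjoint. Given $Y$ and $(\xi_j)_{j\ne i}$, the variable $X_i$ is Gaussian with variance $\sigma^2$, so its density is at most $1/(2\sigma)$. For an uncalibrated prompt, a union bound over $i$ shows that the change is not visible with probability at most $\eps/\sigma=0.01$.

For a calibrated prompt, take $\tau=\hat\tau$. At any point $y\ge\hat\tau$, the density of $X\sim\mathcal N(\mu,\sigma^2)$ is at most $(1/\sigma+1/\hat\tau)\PP(X>0)$. Indeed, if $\mu\ge0$ then $\PP(X>0)\ge1/2$, and if $\mu<0$ the density decreases on $[0,y]$. The change is not visible only if some $X_i$ lies within $\eta\hat\tau$ of $M_{\hat\tau}(z)\ge2\hat\tau$. This has probability at most
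\[
2\eta\hat\tau\Bigl(\frac1\sigma+\frac1{\hat\tau}\Bigr)\sum_i\PP(X_i>0)\le\frac{3\eps}{2\sigma}+2\eta\le0.035 .
\]
\Cref{thm:run} now gives $\err(\phi)\le0.075$. \qed

\subsection{Proof of \cref{thm:sharp}: upper bound}
\label{p:sharp-upper}

Note that $NF(yu_N)/4\to y^\alpha$ for every $y>0$. The claimed limit is $\EE\,r(\kappa s/\mathcal E^{1/\alpha})$, with $\mathcal E$ standard exponential. We fix $A\ge3$, let $N\to\infty$, and finally let $A\to\infty$.

\paragraph{Selecting a prompt.}
Query each of $\lfloor(1-1/A)N/2\rfloor$ prompts twice at temperature $\bar\tau=A^2u_N$. A prompt \emph{survives} if its two answers differ. By \cref{lem:gap}(b), it does so with probability at most $12e^{-g/\bar\tau}$; this bound is trivial when $g\le\ell_*\bar\tau$. Since $F(u)\le C_Fu^\alpha$ for all $u$ and some constant $C_F$,
\[
\EE e^{-g(Z)/\bar\tau}=\int_0^\infty F(\bar\tau y)e^{-y}\,dy=O(\bar\tau^\alpha)=O_A(1/N).
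\]
The expected number of survivors is thus at most some $B=B(A,F)\ge1$.

If more than $AB$ prompts survive, accept. Otherwise apply \cref{lem:calib} to each survivor on $[u_N/A,Au_N]$, with $\omega=1/A$ and $\gamma=1/(A^2B)$. This costs $O_A(\log\log(8d))=o(N)$ queries. Select the output with the smallest $\hat\tau$, and accept if there is none. Outside an event of probability at most $2/A$, there are at most $AB$ survivors and all calibrations are correct. We work outside this event.

Let $\Gamma$ be the smallest effective gap of a survivor, with $\Gamma=\infty$ if there is none. A prompt with $g\le Au_N$ survives with probability at least $1-\sig(1/A)\ge\frac12(1-1/A)$. Hence, uniformly over $\mathcal I_N$,
\begin{equation}
\label{eq:gamma-upper}
\limsup_N\PP(\Gamma>yu_N)\le e^{-(1-1/A)^2y^\alpha}\quad(0<y\le A),
\qquad
\limsup_N\PP\Bigl(\Gamma<\frac{\ell_*u_N}A\Bigr)\le4\Bigl(\frac{\ell_*}A\Bigr)^\alpha.
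\end{equation}
If $\ell_*u_N/A\le\Gamma\le Au_N$, the survivor with gap $\Gamma$ yields an output. By \cref{lem:gap}(c), the selected temperature then satisfies $\hat\tau\le\Gamma/(\ell_*-1/A)$.

\paragraph{The test.}
On the selected prompt, let $p=p_a^{\hat\tau}(z)$ and $p'=p_a^{\hat\tau}(z')$. Let $\hat p$ be the frequency of $a$ in $\lfloor N/(2A)\rfloor$ further initialization queries at $\hat\tau$, and $\hat p'$ its frequency in $n$ detection queries. The budgets are respected for large $N$. Set
\[
X:=\frac{\sqrt n\,(\hat p'-\hat p)}{\sqrt{\hat p(1-\hat p)}},\qquad
\nu:=\frac{\eps\sqrt{np(1-p)}}{\hat\tau},
\]
and define $\hat\nu$ like $\nu$, with $\hat p$ in place of $p$. Reject if $0<\hat p<1$ and $|X|>\chi(\hat\nu)$.

Condition on the selection and on $(z,z')$. Both $p$ and $\nu$ lie in compact subsets of $(0,1)$ and $(0,\infty)$ that do not depend on $N$. Since $n=o(N)$, we have $\sqrt n(\hat p-p)\to0$ in probability. Also $g(z)\ge2\hat\tau>\eps$ for large $N$, so $D(z,z')\ge\eps$. As in \cref{p:run}, either $p'\le1/2$ or the log-odds of $p$ and $p'$ differ by at least $\eps/\hat\tau$. Since $\eps/\hat\tau\to0$,
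\[
\nu':=\frac{\sqrt n\,|p'-p|}{\sqrt{p(1-p)}}\ge\nu-o(1).
\]

Take any sequence of conditioning values, and a subsequence along which $p$, $\nu$ and $\nu'\in[0,\infty]$ converge. Without a change, $X$ is asymptotically standard normal. With a change, $|X|$ is asymptotically distributed as $|\nu'+\xi|$ if the limit of $\nu'$ is finite, by the central limit theorem. Otherwise $|X|$ diverges in probability, by Chebyshev's inequality. The probability $\PP(|\nu'+\xi|\le\chi(\nu))$ decreases in $\nu'\ge0$. The conditional sum of errors is therefore at most $r(\nu)+o(1)$, uniformly.

\paragraph{Conclusion of the proof.}
When $\ell_*u_N/A\le\Gamma\le Au_N$, we have $\nu\ge\kappa_Asu_N/\Gamma$, where
\[
\kappa_A:=(\ell_*-1/A)\sqrt{\sig'(\ell_*+1/A)}\longrightarrow\kappa\quad\text{as }A\to\infty .
\]
Let $\Psi_A(y):=r(\kappa_As/y)$ for $y\le A$, and $\Psi_A(y):=1$ for $y>A$. This function is nondecreasing. By \eqref{eq:gamma-upper}, the upper limit of the worst-case sum of errors is at most
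\[
\EE\,\Psi_A\bigl((1-1/A)^{-2/\alpha}\mathcal E^{1/\alpha}\bigr)+\frac4A+8\Bigl(\frac{\ell_*}A\Bigr)^\alpha .
\]
By dominated convergence, this tends to $\EE\,r(\kappa s/\mathcal E^{1/\alpha})$ as $A\to\infty$. \qed

\subsection{Proof of \cref{thm:sharp}: lower bound}
\label{p:sharp-lower}

Use two tokens, labelled $\pm1$. Prompt $j$ has a uniformly random top token $S_j$ and an independent gap $g_j\sim F$. Consider two changes: one adds $\eps$ to every gap larger than $\eps$, and the other subtracts $\eps$ from every such gap. Both instances lie in $\mathcal I_N$, and they share $\PP_{00}$. It suffices to bound from below the \emph{Bayes error}, which is the false-alarm probability plus the average of the two miss probabilities. For this we may take the detector to be deterministic.

\paragraph{Step 1: detection with known gaps.}
Fix $y>0$ and let $\nu=\kappa s/y$. Suppose the reference logits of all prompts are fixed, with gaps at least $yu_N$. We claim that every adaptive $n$-query test has Bayes error at least $r(\nu)-o(1)$, uniformly in the test and the logits.

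For large $N$, all gaps exceed $2\eps$. Suppose query $i$ uses gap $g$ and temperature $\tau>0$. Put $\beta_i=g/\tau$ and $b_i=\eps/\tau\le\beta_is/(y\sqrt n)$. Let $B_i$ indicate that the answer is not the top token. Its conditional mean is $q_i=\sig(-\beta_i)$ without a change, and $\sig(-\beta_i\mp b_i)$ under the two changes. With $\psi(x)=\log(1+e^x)$, the log-likelihood ratio of the answer is
\[
\mp b_iB_i-\psi(-\beta_i\mp b_i)+\psi(-\beta_i)
=\pm b_i(q_i-B_i)-\tfrac12V_i+O(n^{-3/2}),
\]
where $V_i:=b_i^2q_i(1-q_i)$. The remainder is uniform in $\beta_i$. Indeed, $|\psi'''(x)|\le e^{-|x|}$ and $b_i\le\beta_i/2$ bound it by $b_i^3e^{-\beta_i/2}$. A query at $\tau=0$ carries no information, and we set $b_i=V_i=0$ for it.

By the definition of $\kappa$, we have $V_i\le\nu^2/n$. After query $i$, give the tester an extra unit-variance Gaussian observation, with mean $0$ without a change and $\pm\sqrt{\nu^2/n-V_i}$ under the two changes. This can only reduce the optimal error. The two likelihood ratios of the enlarged transcript are
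\[
\exp\bigl(\pm T_n-\nu^2/2+O(n^{-1/2})\bigr).
\]
Without a change, $T_n$ is a sum of $n$ martingale differences, each with conditional variance $\nu^2/n$ and conditional third absolute moment $O(n^{-3/2})$. Each has conditional characteristic function $1-\vartheta^2\nu^2/(2n)+O(n^{-3/2})$ at a fixed $\vartheta$. Thus $T_n$ converges in law to $\mathcal N(0,\nu^2)$, along any sequence of tests and logits. The least Bayes error is the null expectation of the minimum of $1$ and the average likelihood ratio. It tends to $r(\nu)$, which proves the claim.

\paragraph{Step 2: near ties can hide.}
Fix a feasible initialization transcript $\mathcal H$. Suppose it queries prompt $j$ exactly $m_j$ times, at temperatures $\tau_i$ and with answers $o_i\in\{\pm1\}$. Given $g_j=g>0$, the likelihood of these answers is
\[
\Lambda_j(g):=\frac12\sum_{S=\pm1}\ \prod_{i=1}^{m_j}\sig(So_ig/\tau_i),
\]
with the limiting values at $\tau_i=0$. The likelihood of $\mathcal H$ is $\prod_j\Lambda_j(g_j)$. Put $\rho_j:=\min(1,2^{1-m_j})$. Then
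\begin{equation}
\label{eq:hide}
1-\rho_j\le m_j/4,\qquad\text{and}\qquad
\Lambda_j(g)\ge\rho_j\Lambda_j(\tilde g)\quad\text{for }0<g\le\tilde g .
\end{equation}
The first inequality is checked directly for $m_j\le3$ and is trivial beyond. For the second, assume $m_j\ge1$. Replacing $\tilde g$ by $g$ does not decrease a factor with $So_i=-1$, and at worst halves a factor with $So_i=1$. If the answers are not all equal, each product has at most $m_j-1$ factors of the second kind, which suffices. If they are all equal, then $\Lambda_j(\tilde g)\le1/2$. With $h_i=\tanh(g/(2\tau_i))\in[0,1]$, we also have
\[
\Lambda_j(g)=2^{-m_j-1}\Bigl(\prod_i(1+h_i)+\prod_i(1-h_i)\Bigr)\ge2^{-m_j}.
\]
This proves \eqref{eq:hide}.

Fix $A>0$. Let $U=Au_N$, $f=F(U)=O(1/N)$ and $\bar\Lambda_j=\int_{(U,\infty)}\Lambda_j\,dF/(1-f)$. After initialization, independently mark each prompt with $g_j\le U$ as \emph{hidden} with probability $\rho_j\bar\Lambda_j/\Lambda_j(g_j)$, and as \emph{exposed} otherwise. By \eqref{eq:hide} this is a valid probability. Unopened prompts are never exposed. Let $\Gamma$ be the minimum of $U$ and the gaps of the exposed prompts.

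\paragraph{Step 3: few near ties are exposed.}
We show that
\begin{equation}
\label{eq:gamma-lower}
\liminf_N\PP(\Gamma>yu_N)\ge e^{-y^\alpha}\qquad(0<y<A).
\end{equation}
Let $q=F(yu_N)\le f$ and $I_j=\int_{(yu_N,\infty)}\Lambda_j\,dF$. The event $\Gamma>yu_N$ says that every prompt either has gap above $yu_N$ or is hidden. Hence
\[
\PP(\mathcal H,\ \Gamma>yu_N)=\prod_{j=1}^N\bigl(I_j+q\rho_j\bar\Lambda_j\bigr).
\]
Let $\widetilde\PP$ be the law under which all gaps are conditioned to exceed $yu_N$. Then
\[
\widetilde\PP(\mathcal H)=\prod_{j=1}^N\frac{I_j}{1-q},\qquad
\pi_j:=\widetilde\PP(g_j>U\mid\mathcal H)=\frac{(1-f)\bar\Lambda_j}{I_j}.
\]
Using $q\le f$, and then $1-qx\ge(1-q)^x$ for $x\in[0,1]$, we get
\[
\frac{\PP(\mathcal H,\ \Gamma>yu_N)}{\widetilde\PP(\mathcal H)}
\ge\prod_{j=1}^N\bigl(1-q(1-\rho_j\pi_j)\bigr)
\ge(1-q)^{\sum_{j\le N}(1-\rho_j\pi_j)}.
\]
By \eqref{eq:hide} and $\sum_jm_j\le N$, the exponent is at most $N/4+\sum_{j\le N}(1-\pi_j)$. The last sum has $\widetilde\PP$-expectation $N(f-q)/(1-q)\le Nf$. Averaging over $\mathcal H$ and applying Jensen's inequality gives
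\[
\PP(\Gamma>yu_N)\ge(1-q)^{N/4+Nf}\longrightarrow e^{-y^\alpha},
\]
which is \eqref{eq:gamma-lower}.

\paragraph{Step 4: hidden prompts are not found in time.}
Condition on $\mathcal H$, on the set of exposed prompts and on their logits. Since the likelihood factorizes, the other prompts are conditionally independent. Each is hidden with probability
\[
\frac{f\rho_j\bar\Lambda_j}{f\rho_j\bar\Lambda_j+(1-f)\bar\Lambda_j}\le f,
\]
and otherwise has gap above $U$.

Generate these prompts in two steps. First draw each from its conditional law given $\mathcal H$ and $g_j>U$. Then, independently with the probability above, replace it by a draw from its conditional law given that it is hidden. If the replacements are skipped, the detection stage visits at most $n$ prompts, chosen independently of the replacement indicators. Skipping them thus changes the law of the transcript by at most $nf$ in total variation, under each of the three hypotheses. The Bayes error changes by at most $2nf=o(1)$.

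\paragraph{Conclusion of the proof.}
Without replacements, all gaps are at least $\Gamma$. Fix $0<y_1<\dots<y_K<A$, and put $r_0=0$ and $r_i=r(\kappa s/y_i)$, which is nondecreasing in $i$. Conditioning on all logits and applying Step~1, we find that the Bayes error is at least
\[
\sum_{i=1}^K(r_i-r_{i-1})\,\PP(\Gamma>y_iu_N)-o(1).
\]
All estimates are uniform over detectors. By \eqref{eq:gamma-lower}, the lower limit of the minimax error is at least $\sum_i(r_i-r_{i-1})e^{-y_i^\alpha}$. Refining the grid and letting $A\to\infty$ gives $\EE\,r(\kappa s/\mathcal E^{1/\alpha})$. \qed

\subsection{Proof of \cref{thm:vocab}}
\label{p:vocab}

Let $K=\lfloor\log d\rfloor$, and let $z^{(j)}=(j\eps,0,\dots,0)$ for $1\le j\le K+1$. Then $M_\tau(z^{(j)})=j\eps-\tau\log(d-1)$, so
\[
g(z^{(j)})=\frac{\ell_*j\eps}{\ell_*+\log(d-1)}\le\ell_*\eps .
\]
In instance $j\le K$, every prompt has logits $(z^{(j)},z^{(j+1)})$. Thus $D=\osc(Z'-Z)=\eps$.

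We couple the initialization stages under all the models $z^{(j)}$. Draw the detector's seed, independent uniform variables $U_1,\dots,U_N$ on $[0,1]$, and independent uniform tokens $o_1,\dots,o_N\in\{2,\dots,d\}$. Under $z^{(j)}$, answer query $i$ at temperature $\tau$ with token $1$ if $U_i\le p_1^\tau(z^{(j)})$, and with $o_i$ otherwise.

For a fixed draw there are at most $2^N$ transcripts. Since $p_1^\tau(z^{(j)})$ is nondecreasing in $j$, the indices $j$ that produce a given transcript form an interval. Hence fewer than $2^N$ consecutive pairs $(j,j+1)$ produce different transcripts. Averaging over the draw, there is some $j\le K$ for which the two initialization laws are within $2^N/K$ in total variation.

In instance $j$, the detection stage is served by $z^{(j+1)}$ under both $\PP_{01}$ and $\PP_{11}$. So $\TV(\PP_{01},\PP_{11})\le2^N/K$, and
\[
2\err(\phi)\ge\PP_{11}(\phi=1)+\PP_{01}(\phi=0)\ge1-2^N/K .
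\]
\qed

\end{document}
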